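# The Tensor Programs Master Theorem under Optimal Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Master Theorem of Tensor Programs computes the infinite-width limit of a neural computation, including the Neural Tangent Kernel (NTK), when all nonlinearities are polynomially bounded. We remove this assumption and determine what must replace it. Nonlinearities may be arbitrary Borel functions, and the test function need only be integrable under the limit law. For programs with the symmetry of backpropagation, convergence in probability holds if each vector multiplied by a weight matrix has a limit in $L^2\log L$. For arbitrary programs the condition is $L^3$. Neither moment condition can be weakened. Almost sure convergence holds under $L^4\log^2L$ and $L^6$ respectively, for square-integrable test functions. As an application, we prove NTK convergence for batch normalization with $\epsilon=0$, whose Jacobian is singular.

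## 1 Introduction

Jacot, Gabriel and Hongler [10] proved that the tangent kernel of a randomly initialized multilayer perceptron becomes deterministic at large width. Yang [17] carried this over to general architectures in two steps. The forward and backward passes are first written as a NETSOR⊤ program. A *Master Theorem* then says that averages over the neurons of the program converge to expectations of an explicit random vector $Z$.

The recursion defining $Z$ needs only finite second moments. The theorem, however, asks for polynomially bounded nonlinearities, and so does its extension to all programs in [18]. This excludes every function with a singularity. For instance, the batchnorm NTK in [17, Appendix E.4] is computed with $\epsilon=0$, a case that [17, Appendix D] notes is not covered by the theorem. We ask:

> *How much integrability does a wide network need for its infinite-width formula to be correct?*

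**Our contributions.** We show that a single moment condition suffices (Theorem 6.1). It concerns only the limits $Z^h$ of the vectors $h$ that get multiplied by a weight matrix. The table gives the function of $t=|Z^h|$ that must be integrable. Here $\psi$ is the test function.

| | In probability, for $\psi(Z)\in L^1$ | Almost surely, for $\psi(Z)\in L^2$ |
|---|---|---|
| Backpropagation-like programs | $t^2\log t$ (optimal) | $t^4\log^2t$ (at least $t^4\log t$ is needed) |
| All programs | $t^3$ (optimal) | $t^6$ (optimal) |

"Optimal" means that the statement is false for every function of smaller order (Theorem 6.2). In one entry, a factor $\log t$ remains between our upper and lower bounds. We also obtain the convergence rates of iid averages.

The NETSOR⊤ Master Theorems of [17, 18] are special cases. New cases include activations with unbounded derivative and batchnorm with $\epsilon=0$ (Corollaries 6.3 and 6.4).

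## 2 Background

A NETSOR⊤ program starts from finite sets $\mathcal V$ of vectors in $\mathbb R^n$ and $\mathcal W$ of $n\times n$ matrices. The rows $(v_\alpha)_{v\in\mathcal V}$, $\alpha\in[n]$, are iid copies of a random vector $Z^{\mathcal V}$, whose law we allow to be arbitrary. The matrices have iid $\mathcal N(0,1/n)$ entries and are independent of each other and of $\mathcal V$. Other variances can be absorbed into the nonlinearities.

The program applies Borel functions coordinatewise and multiplies vectors by the matrices or their transposes. After composing consecutive nonlinearities, it takes the form
$$g^j=A_jh^j,\qquad h^j=\phi_j(\mathcal V,g^1,\dots,g^{j-1}),\qquad j=1,\dots,m,$$
where each $A_j$ is $W$ or $W^\top$ for some $W\in\mathcal W$. The program does not depend on $n$. We call the $h^j$ *inputs* and the $g^j$ *outputs*, and write $\langle x,y\rangle=x^\top y/n$.

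**Gaussian conditioning.** Consider a step $g=Ah$. Let $\hat h,\hat g$ list the inputs and outputs of the earlier steps that use $A$, and let $\check h,\check g$ list those that use $A^\top$. When the Gram matrices are invertible, put
$$u=\langle\hat h,\hat h\rangle^{-1}\langle\hat h,h\rangle,\quad h^\perp=h-u\cdot\hat h,\quad w=\langle\check h,\check h\rangle^{-1}\langle\check g,h^\perp\rangle,\quad \sigma^2=\langle h^\perp,h^\perp\rangle.\tag{1}$$
Conditionally on all earlier vectors,
$$g\overset d=u\cdot\hat g+w\cdot\check h+\sigma(I-\Pi)z,\qquad z\sim\mathcal N(0,I_n),\tag{2}$$
where $\Pi$ is the orthogonal projection onto the span of $\check h$. This identity goes back to Bolthausen [4] and Bayati and Montanari [3]. See [17, Lemma F.6 and Appendix G.2] for programs.

**Definition 2.1 (Limit).** Proceed recursively, with $Z^{h^j}=\phi_j(Z^{\mathcal V},Z^{g^1},\dots,Z^{g^{j-1}})$, assumed square-integrable.

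Step $j$ is *redundant* if $Z^{h^j}$ is almost surely a linear combination of the $Z^{h^i}$ from earlier non-redundant steps with $A_i=A_j$. Then $Z^{g^j}$ is the same combination of the $Z^{g^i}$.

Otherwise, omit redundant steps from the four lists, and compute $\mathring u,\mathring w$ and $\mathring\sigma>0$ from (1) with $\mathbb EZ^xZ^y$ in place of $\langle x,y\rangle$. Set
$$Z^{g^j}=\mathring u\cdot Z^{\hat g}+\mathring w\cdot Z^{\check h}+\mathring\sigma\,\xi^j,\tag{3}$$
where $\xi^j$ is a new independent standard Gaussian. We write $Z=(Z^{\mathcal V},Z^{g^1},\dots,Z^{g^m})$.

**Definition 2.2 (BP-like).** Choose some initial vectors whose simultaneous negation preserves the law of $Z^{\mathcal V}$. In a network these are the readout weights. Let $\iota$ negate these vectors and the outputs of all steps that use a transpose. The program is *BP-like* if, for some such choice, $\phi_j$ is odd under $\iota$ whenever $A_j$ is a transpose, and even otherwise.

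This is the symmetry required in [17, Definition A.3]. There, negating the readout weights negates every backward input and fixes every forward input. Hence each $\phi_j$ can be replaced by its odd or even part without changing any vector.

In a BP-like program, the products $\check g\,h$ and $\check g\,\hat h$ are odd. By induction, the law of $Z$ is $\iota$-invariant, $\mathring w=0$ at every step, and $\iota$ negates $\xi^j$ exactly at the transposed steps. Then (3) is a Gram–Schmidt recursion. Outputs of the same $A$ are jointly Gaussian with covariances $\mathbb EZ^hZ^{h'}$, and outputs of different $A$ are independent. This is the gradient independence rule of [17, Box 1].

## 3 Related Works

The closest results are Yang's Master Theorems for Gaussian weights. Without transposes, [16] allows functions bounded by $e^{C|x|^{2-\delta}+c}$. With transposes, [17, Theorem 7.2] treats BP-like programs and [18, Theorem 2.10] treats all programs. Both prove almost sure convergence for Gaussian initial vectors and polynomially bounded nonlinearities and test functions. For forward passes of perceptrons, Long and Sedghi [11] allow locally bounded activations of growth $e^{o(x^2)}$ and give examples of failure outside that class.

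Later work has mostly imposed more regularity in exchange for other conclusions. Golikov and Yang [8] treat non-Gaussian weights with smooth nonlinearities. Dwivedi and Kim [6] lower the moment assumption on the *weights* for Lipschitz message passing. Agazzi, Mosig García and Trevisan [1] and Mosig García [12] prove $n^{-1/2}$ Wasserstein bounds, the latter for backward passes with bounded Lipschitz derivatives. Our rates need no smoothness, but they hold in probability and concern averages. Wen et al. [15] develop a second-order theory of programs.

In approximate message passing, signals with only two moments are allowed when the denoisers are Lipschitz [3], or Lipschitz apart from finitely many jumps [14]. In that case the test functions have at most quadratic growth.

Our proof uses the conditioning induction of [3, 4, 17]. The truncation estimates follow Hsu and Robbins [9] and Baum and Katz [2]. Comparing part of a constrained Gaussian vector with an unconstrained one is in the spirit of Diaconis and Freedman [5].

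## 4 Warmup: Two Short Programs

This section is heuristic. Appendix D makes both examples rigorous. Let $h$ have iid coordinates and put $\sigma_n^2=\langle h,h\rangle$.

**One product.** Given $h$, the coordinates of $Wh$ are iid $\mathcal N(0,\sigma_n^2)$. The largest of them lies about $\sqrt{2\log n}$ standard deviations from zero. At that height, a relative error $\delta$ in the variance changes the density by a factor $n^\delta$. An integrable test function can detect this unless $\delta=O(1/\log n)$. One coordinate of $h$ changes the variance by $h_\alpha^2/n$, so we need $h_\alpha^2\log n\lesssim n$ for all $\alpha$. This suggests $L^2\log L$.

**A product and its transpose.** For $g=W^\top\mathrm{sign}(Wh)$, formula (2) gives $g=wh+\text{noise}$, with $w$ nearly proportional to $1/\sigma_n$. A large coordinate $h_\alpha$ moves $w$ by about $h_\alpha^2/n$. It therefore moves its own output $g_\alpha$ by about $h_\alpha^3/n$, while the noise has size one. This suggests $L^3$.

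In a BP-like program, symmetry keeps $w$ near zero even when the variances are inaccurate. This suppresses the second effect.

## 5 Beyond Polynomial Bounds: The Issues and the Proposal

**Q1: How can we control a function with singularities?** A small perturbation of a neuron can change the value of such a function arbitrarily.

**Q2: What if the Gram matrices converge slowly?** Under $L^2\log L$, their errors can be nearly $1/\log n$. An error that large in $w$ would be fatal, since $w$ multiplies coordinates of size nearly $\sqrt n$.

**A1: Compare densities.** On a suitable event, the law of one neuron is at most a constant times the limit law.

**A2: Center at a random law.** We compare empirical averages with recursion (3) run with the *actual* coefficients (1). Around this random center, averages satisfy the moment inequalities of iid sums (Proposition C.1). The slowly converging coefficients preserve the symmetry $\iota$, so they do not bias the odd averages that determine $w$.

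## 6 The Master Theorem

For a Borel function $\psi$, let
$$S_n=\frac1n\sum_{\alpha=1}^n\psi\big((v_\alpha)_{v\in\mathcal V},g^1_\alpha,\dots,g^m_\alpha\big).$$
Every coordinatewise average over vectors of the program has this form.

**Theorem 6.1 (Master Theorem).** *Consider a NETSOR⊤ program with Borel nonlinearities. Let $\Phi(t)=t^2\log(e+t)$ if it is BP-like, and $\Phi(t)=t^3$ otherwise.*

*(a) If $\mathbb E\,\Phi(|Z^{h^j}|)<\infty$ for all $j$ and $\mathbb E|\psi(Z)|<\infty$, then $S_n\to\mathbb E\psi(Z)$ in probability.*

*(b) If $\mathbb E\,\Phi(|Z^{h^j}|)^2<\infty$ for all $j$ and $\mathbb E\psi(Z)^2<\infty$, then*
$$\sum_n\mathbb P\big(|S_n-\mathbb E\psi(Z)|>\eta\big)<\infty\quad\text{for every }\eta>0.$$
*In particular, $S_n\to\mathbb E\psi(Z)$ almost surely, however the widths are coupled.*

*(c) Let $3/2\le p\le2$, or $1<p\le2$ if the program is BP-like. If $\mathbb E|Z^{h^j}|^{2p}<\infty$ for all $j$ and $\mathbb E|\psi(Z)|^p<\infty$, then*
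$$S_n-\mathbb E\psi(Z)=O_{\mathbb P}(n^{1/p-1}).$$

No rank condition is assumed. Under the hypotheses of [17, Theorem 7.2] or [18, Theorem 2.10], all the moments above are finite, so part (b) contains both theorems.

The conditions on $\psi$ are those needed for iid averages. For (b), this is Erdős's converse [7] to the Hsu–Robbins theorem. The next result addresses the conditions on the inputs.

**Theorem 6.2 (Optimality).** *Consider one of the following cases:*

1. *BP-like programs, $\ell=1$, and $\Phi_*(t)=t^2\log(e+t)$;*
2. *all programs, $\ell\in\{1,2\}$, and $\Phi_*(t)=t^3$;*
3. *BP-like programs, $\ell=2$, and $\Phi_*(t)=t^2\sqrt{\log(e+t)}$.*

*Let $\Psi\ge0$ be continuous, with $\Psi(t)=o(\Phi_*(t)^\ell)$ as $t\to\infty$. There are a program in the given class, with Gaussian initial vectors and $m\le3$, and a function $\psi\ge0$, such that*
$$\mathbb E\big[(Z^{h^j})^2+\Psi(|Z^{h^j}|)\big]<\infty\ \text{ for all }j,\qquad\mathbb E\psi(Z)^\ell<\infty,$$
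*and the following holds. If $\ell=1$, then $(S_n)$ is not tight. If $\ell=2$ and the widths are sampled independently, as in [17], then $\limsup S_n=\infty$ almost surely.*

**Back to the NTK.** Suppose the forward and backward passes of a network on finitely many inputs form a NETSOR⊤ program. The program is BP-like if the readout weights are centered Gaussian, independent of the other parameters, and used nowhere else [17, Remark A.4].

By [17, Section 6.1], each NTK entry is a fixed polynomial in inner products $\langle x,\bar x\rangle$ of activations and of gradients scaled by $\sqrt n$. Let $\mathring\Theta$ be the same polynomial in the numbers $\mathbb EZ^xZ^{\bar x}$. Applying Theorem 6.1 to each inner product gives the following.

**Corollary 6.3.** *Suppose the program is BP-like and $\mathbb E(Z^x)^2\log(e+|Z^x|)<\infty$ for each vector $x$ that is an input or occurs in these inner products. Then the NTK converges to $\mathring\Theta$ in probability. If $\mathbb E(Z^x)^4<\infty$ for these vectors, the error is $O_{\mathbb P}(n^{-1/2})$. If $\mathbb E(Z^x)^4\log^2(e+|Z^x|)<\infty$, the convergence is almost sure.*

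For example, take a perceptron or a simple RNN with nondegenerate preactivations and activation $\mathrm{sign}(x)|x|^a$, $a>0$. Its NTK converges for every $a>1/2$. This is the entire range in which the derivative has a finite Gaussian second moment.

**Corollary 6.4 (Batchnorm with $\epsilon=0$).** *Consider a batchnorm–ReLU perceptron of any depth, evaluated on finitely many batches. Suppose the affine span of each batch has dimension at least $d$.*

- *If $d\ge3$, then $\mathring\Theta$ is finite and the NTK converges to it in probability.*
- *If $d\ge5$, the convergence is almost sure and the error is $O_{\mathbb P}(n^{-1/2})$.*

*On a batch of affine dimension $2$, the NTK diverges already with one hidden layer.*

Integral formulas for this limit were derived in [19] and [17, Appendix E.4].

**Guide to the Appendix.** Appendix A proves Corollary 6.4. Appendix B collects three elementary tools. Appendix C proves Theorem 6.1, and Appendix D proves Theorem 6.2.

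## 7 Conclusion

The Master Theorem needs one moment of the limiting inputs and no other regularity. That moment depends on the symmetry of the program: gradient independence lowers it from $L^3$ to $L^2\log L$.

Like [17, Theorem 7.2], our theorem concerns Gaussian matrices of equal width and programs without scalar feedback. It does not cover the extension of the language used for layer normalization and attention. The exact logarithmic factor for almost sure convergence of BP-like programs remains open.

## Appendix A. Example NTK: Batch Normalization

We prove Corollary 6.4. For a batch $\chi_1,\dots,\chi_B\in\mathbb R^{d_0}$, let $J=I_B-\mathbf 1\mathbf 1^\top/B$ and $\mathrm{BN}(\zeta)=\sqrt B\,J\zeta/|J\zeta|$. The network is
$$y_i^1=W^1\chi_i,\qquad(x_i^l)_{i\le B}=\mathrm{relu}\big(\mathrm{BN}((y_i^l)_{i\le B})\big),\qquad y_i^{l+1}=W^{l+1}x_i^l,$$
with outputs $v^\top x_i^L/\sqrt n$. The entries of $W^1$ and $v$ are independent, with laws $\mathcal N(0,1/d_0)$ and $\mathcal N(0,1)$. Values and derivatives are set to zero where they are undefined.

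Let $\zeta^l\in\mathbb R^B$ be the Gaussian limit of the preactivations in layer $l$, and let $L_l$ be the subspace supporting $J\zeta^l$. The dimension of $L_1$ is the affine dimension of the batch.

The range of $\mathrm{Cov}(\zeta^{l+1})$ is the span of the support of $\mathrm{relu}(\mathrm{BN}(\zeta^l))$. This span contains $L_l$, because $\zeta^l$ is symmetric and
$$\mathrm{relu}(\mathrm{BN}(\zeta))-\mathrm{relu}(\mathrm{BN}(-\zeta))=\mathrm{BN}(\zeta).$$
Since $J$ fixes $L_l$, we get $L_{l+1}\supseteq L_l$. Hence $\mathbb E|J\zeta^l|^{-q}<\infty$ for every $l$ and every $0<q<d$.

The forward inputs are bounded. Each backward input in layer $l$ is bounded by $C|dx^l|/|J\zeta^l|$. In the limit, the incoming gradient $dx^l$ is Gaussian and independent of $\zeta^l$. By downward induction on $l$, every vector in Corollary 6.3 has all moments of order less than $d$. This proves the convergence statements.

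Now take $L=1$, affine dimension $2$, and a point $\chi_i$ different from the batch mean. As a function $F$ of a row of $W^1$, the $i$th activation depends only on the angle of that row's projection onto a plane. It is a nonconstant Lipschitz function of this angle. In polar coordinates, $|\nabla F|^2=r^{-2}|\partial_{\rm angle}F|^2$, which has infinite Gaussian expectation. The first-layer contribution to the $i$th diagonal NTK entry is therefore an average of nonnegative iid variables with infinite mean. It tends to infinity in probability. ∎

## Appendix B. Theoretical Tools

**Lemma B.1 (Rosenthal's inequality; see [13, Theorem 4.1]).** *There is an absolute constant $C$ such that, for independent centered $Y_\alpha$ and $k\ge2$,*
$$\Big\|\sum Y_\alpha\Big\|_k\le C\sqrt k\Big(\sum\mathbb EY_\alpha^2\Big)^{1/2}+Ck\Big(\sum\mathbb E|Y_\alpha|^k\Big)^{1/k}.$$

**Lemma B.2.** *Let $\Pi$ be an orthogonal projection of rank at most $m$, with all $\Pi_{\alpha\alpha}\le1/4$. Then $[n]$ splits into at most $4m+1$ blocks, on each of which the law of $(I-\Pi)z$, $z\sim\mathcal N(0,I_n)$, is at most $\sqrt2$ times the standard Gaussian law.*

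*Proof.* Form the blocks $T$ greedily so that $\operatorname{tr}\Pi_{TT}\le1/2$ and all but the last have trace greater than $1/4$. The covariance on $T$ is $I-\Pi_{TT}\preceq I$. The density ratio is thus at most
$$\det(I-\Pi_{TT})^{-1/2}\le(1-\operatorname{tr}\Pi_{TT})^{-1/2}\le\sqrt2.\qquad∎$$

We prove parts (a) and (b) of Theorem 6.1 together, setting $\ell=1$ and $\ell=2$ respectively. Call a nonnegative sequence *small* if it tends to zero when $\ell=1$, and if it is summable when $\ell=2$.

**Lemma B.3.** *If $N\ge0$, $\mathbb EN^\ell<\infty$ and $q>\ell$, then $n\,\mathbb E\min(N/n,1)^q$ is small. In particular, $n\mathbb P(N>cn)$ is small for every $c>0$.*

*Proof.* For $\ell=1$, the quantity $n\min(N/n,1)^q$ is at most $N$ and tends to zero pointwise. For $\ell=2$, its sum over $n$ is at most $C(1+N^2)$. ∎

We also use Young's inequality in the form
$$xy\le c^{-1}\big(x\log(1+x)+e^{cy}\big),\qquad x,y\ge0,\quad c>0.\tag{4}$$

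## Appendix C. Proof of Main Theorem

**Proof organization.** Section C.1 defines good events. Sections C.2 and C.3 prove deviation bounds on these events, without assuming that they are likely. Section C.4 shows by induction that they are likely, and Section C.5 concludes. The *general case* refers to $\Phi(t)=t^3$ and applies to every program.

### C.1 Setup

**Redundant steps.** Replace each redundant product by the linear combination in Definition 2.1. This preserves the limit and the BP-like property. We work with this reduced program and return to the original one in Section C.5. All limiting Gram matrices inverted in (1) are now nonsingular.

**Coordinates.** At finite width, define
$$\xi^j=(g^j-\mathring u\cdot\hat g-\mathring w\cdot\check h)/\mathring\sigma,\qquad x_\alpha^j=\big((v_\alpha)_{v\in\mathcal V},\xi_\alpha^1,\dots,\xi^j_\alpha\big).$$
Each coordinate of each vector is a fixed Borel function of the corresponding row. We denote that function by the same letter as the vector. The limit law of a row is
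$$Q=\mathrm{Law}(Z^{\mathcal V})\otimes\gamma^{\otimes m},\qquad\gamma=\mathcal N(0,1).$$
Write $Qf=\int f\,dQ$ and $Q(f;D)=Q(f1_D)$. Let $\mathcal F_j$ be generated by the rows $x_\alpha^j$. By (2), given $\mathcal F_{j-1}$,
$$\xi^j\overset d=\mu+(1+s)(I-\Pi)z,\qquad\mu=a\cdot\hat g+b\cdot\check h,\tag{5}$$
where
$$\theta_j=(s,a,b)=\big(\sigma-\mathring\sigma,\ u-\mathring u,\ w-\mathring w\big)/\mathring\sigma.$$

**Weights.** Define the following functions of a row:
$$U_j=(1+|\xi^j|)\Big(1+|\xi^j|+\sum_{i<j}|g^i|\Big),\qquad V_j=(1+|\xi^j|)\Big(1+\sum_{i\le j}|h^i|\Big).$$
Put $U=\sum_jU_j$ and $V=\sum_jV_j$. Under $Q$, the variable $\xi^j$ is independent of both inner sums. Since $\Phi(\lambda t)\le\lambda^3\Phi(t)$ for $\lambda\ge1$, we have $Q\Phi(V)^\ell<\infty$.

By (3), each $g^i$ is a linear combination of the $\xi$'s and $h$'s, so $QU^{3\ell}<\infty$ in the general case. In the BP-like case it is a combination of the $\xi$'s alone, so $Qe^{cU}<\infty$ for some $c>0$.

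**Scales.** In the general case, put $\varepsilon=\varepsilon'=n^{-1/3}$. In the BP-like case, put
$$\varepsilon=\frac1{K\log n},\qquad\varepsilon'=K\sqrt{\frac{\log n}n},$$
where $K$ is a large constant. Constants $C$ never depend on $n$ or $K$. Estimates are asserted for $n\ge n_0(K)$, and $o(\cdot)$ refers to fixed $K$.

In both cases $\Phi(1/\varepsilon')$ is of order $n$. Lemma B.3, together with the exponential moment of $U$ in the BP-like case, shows that for large $K$
$$nQ\big(U>1/(4\varepsilon)\ \text{ or }\ V>1/(4\varepsilon')\big)\quad\text{is small.}\tag{6}$$

**Density ratios.** Let $1_j$ be the indicator of $\{U_j\le1/\varepsilon,\ V_j\le1/\varepsilon'\}$, and let $D_j=\{1_1\cdots1_j=1\}$. Using maximum norms, set
$$\|\theta\|=\max\big(|(s,a)|/\varepsilon,\ |b|/\varepsilon'\big).$$
The truncated density of $\mathcal N(\mu,(1+s)^2)$ with respect to $\gamma$ is
$$r_j(x;\theta)=\frac{1_j(x)}{1+s}\exp\Big(\frac{(\xi^j)^2}2-\frac{(\xi^j-\mu(x))^2}{2(1+s)^2}\Big).$$
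Suppose $1_j(x)=1$ and $\theta$ is complex with $\|\theta\|\le1/4$. Then
$$|s|(1+|\xi^j|)^2+|\mu|(1+|\xi^j|)\le|(s,a)|U_j+|b|V_j\le1/2.$$
So $r_j$ is holomorphic in $\theta$ on this polydisc, and
$$|r_j-1|\le C\big(|(s,a)|U_j+|b|V_j\big),\qquad|r_j(x;s,a,b)-r_j(x;s,a,0)|\le C|b|V_j.\tag{7}$$
The second bound uses $|\partial_\mu\log r_j|\le C(1+|\xi^j|)$. In particular, $|r_j|\le C$ for every $x$.

**Good events.** Let $E_0$ be the whole space. Let $G_j\in\mathcal F_{j-1}$ be the part of $E_{j-1}$ on which

- the Gram matrices of $(\hat h,h^j)$ and of $\check h$ are at least half their limits in the positive semidefinite order, and
- $\|\theta_j\|\le1/8$.

Let $E_j$ be the part of $G_j$ on which every row lies in $D_j$. On $G_j$ we have $\Pi_{\alpha\alpha}\le C/(n\varepsilon'^2)\le1/4$, so Lemma B.2 applies to (5).

**The random center.** Put $\rho_0=1$ and, on $G_j$,
$$\rho_j(x)=\prod_{i\le j}r_i(x;\theta_i),\qquad\Delta_jf=\sum_\alpha f(x^j_\alpha)-nQ(\rho_jf).$$
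The integral is over $x$, with the random $\theta_i$ held fixed. We have $0\le\rho_j\le C$, and (7) gives
$$|Q(\rho_jf)-Qf|\le Q(|f|;D_j^c)+C\sum_{i\le j}Q\Big(|f|\big(|(s_i,a_i)|U_i+|b_i|V_i\big);D_j\Big).\tag{8}$$

### C.2 A Rosenthal Inequality for Programs

Write
$$N_q(f)=(nQ|f|^q)^{1/q},\qquad R_k(f)=\sqrt k\,N_2(f)+kN_k(f).$$

**Proposition C.1.** *There is a constant $C$, depending only on $m$, with the following properties for $0\le j\le m$.*

*(i) For every Borel $f\ge0$ and every $\alpha$, we have $\mathbb E[1_{E_j}f(x_\alpha^j)]\le CQf$.*

*(ii) For every bounded Borel $f$ and every $k\in\{2,4,8,\dots\}$, we have $\|1_{E_j}\Delta_jf\|_k\le CR_k(f)$.*

*Proof.* For $j=0$ the rows are iid, and Lemma B.1 applies. Assume both claims for $j-1$.

(i) On $G_j$, the conditional law of $\xi_\alpha^j$ is $\mathcal N(\mu_\alpha,(1+s)^2(1-\Pi_{\alpha\alpha}))$. Its density is at most $\sqrt{4/3}$ times that of $\mathcal N(\mu_\alpha,(1+s)^2)$. Where $1_j=1$, this is at most $C$ times the density of $\gamma$. Integrate out $\xi_\alpha^j$ and apply (i) for $j-1$.

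(ii) Define $T_\theta f(x)=\int f(x,\xi)r_j(x,\xi;\theta)\,\gamma(d\xi)$. Since $Q(\rho_jf)=Q(\rho_{j-1}T_{\theta_j}f)$, on $E_j$ we have
$$\Delta_jf=\Delta_{j-1}(T_{\theta_j}f)+M,\qquad M=\sum_\alpha\big[(1_jf)(x_\alpha^j)-T_{\theta_j}f(x_\alpha^{j-1})\big].$$

*The first term.* The function $T_{\theta_j}f$ depends on all the rows, so we expand it in deterministic functions. Rescale $\theta$ to $\tilde\theta=4(s/\varepsilon,a/\varepsilon,b/\varepsilon')$. Cauchy's estimates give
$$r_j(x;\theta)=\sum_\nu r_{j,\nu}(x)\tilde\theta^\nu,\qquad|r_{j,\nu}|\le C,$$
where $\nu$ ranges over multi-indices with at most $m$ components. Put $f_\nu=\int fr_{j,\nu}\,d\gamma$. By Jensen's inequality, $R_k(f_\nu)\le CR_k(f)$. On $G_j$, every coordinate of $\tilde\theta_j$ has modulus at most $1/2$. Therefore
$$\big\|1_{G_j}\Delta_{j-1}(T_{\theta_j}f)\big\|_k\le\sum_\nu2^{-|\nu|}\big\|1_{E_{j-1}}\Delta_{j-1}f_\nu\big\|_k\le CR_k(f).$$

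*The second term.* Condition on $\mathcal F_{j-1}$, on the event $G_j$, and split $M$ into the blocks of Lemma B.2. Within one block we may take the $\xi_\alpha^j$ to be independent $\mathcal N(\mu_\alpha,(1+s)^2)$, at the cost of a factor $\sqrt2$ in the $k$th moment. Under that law the summands are centered. With $F_q=\int|f|^q\,d\gamma$, Lemma B.1 and the bound $r_j\le C$ give
$$\mathbb E\big[|M|^k\mid\mathcal F_{j-1}\big]^{1/k}\le C\sqrt k\Big(\sum_\alpha F_2(x_\alpha^{j-1})\Big)^{1/2}+Ck\Big(\sum_\alpha F_k(x_\alpha^{j-1})\Big)^{1/k}.$$
We bound the $L^k$ norm of the right side on $E_{j-1}$. By (i), the last summand contributes at most $CkN_k(f)$. It remains to prove
$$\Big\|1_{E_{j-1}}\sum_\alpha F_2(x_\alpha^{j-1})\Big\|_{k/2}\le CR_k(f)^2/k.\tag{9}$$

For $k=2$ this follows from (i). For $k\ge4$, claim (ii) for $j-1$ and Jensen's inequality bound the left side by
$$CN_2(f)^2+CR_{k/2}(f^2)\le C\big(N_2(f)^2+\sqrt kN_4(f)^2+kN_k(f)^2\big).$$
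By definition, $N_2\le R_kk^{-1/2}$ and $N_k\le R_kk^{-1}$. Hölder's inequality gives $N_4\le N_2^\lambda N_k^{1-\lambda}$ with $\lambda=(k-4)/(2k-4)\le1/2$. Hence $N_4\le R_kk^{-3/4}$, which proves (9). ∎

### C.3 Deviation Bounds

**Lemma C.2.** *Let $f$ be a fixed Borel function of $x^j$.*

*(i) Let $(\Lambda(t),t_n)$ be one of*
$$(t,\ n),\qquad(t^{3/2},\ n^{2/3}),\qquad(t\log(e+t),\ n/\log n).$$
*If $Q\Lambda(|f|)^\ell<\infty$, then $\mathbb P(E_j,\ |\Delta_jf|>\eta t_n)$ is small for every $\eta>0$.*

*(ii) If $Q|f|^{2\ell}<\infty$, then $\mathbb P(E_j,\ |\Delta_jf|>C\sqrt{n\log n})$ is small for some $C$ independent of $K$.*

*Proof.* (i) In each case $\Lambda(t_n)\asymp n$, the ratio $\Lambda(t)/t$ is nondecreasing, and $\Lambda(t)/t^{3/2}$ is nonincreasing. Put $N=\Lambda(|f|)$ and $f_n=f1\{|f|\le t_n\}$. Then
$$nQ(\rho_j|f-f_n|)\le Ct_nQ(N;|f|>t_n)=o(t_n),$$
and
$$q_n(k):=nQ\min(|f|/t_n,1)^k\le CnQ\min(N/n,1)^{2k/3}.$$
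By Proposition C.1(i), the probability that $E_j$ holds and $f\ne f_n$ on some row is at most $Cq_n(k)$. Markov's inequality and Proposition C.1(ii), applied to $f_n$, give
$$\mathbb P(E_j,\ |\Delta_jf|>\eta t_n)\le C_{\eta,k}\big(q_n(2)^{k/2}+q_n(k)\big).$$
For $\ell=1$, take $k=2$ and use Lemma B.3. For $\ell=2$, take $k=8$. Then $q_n(8)$ is summable by Lemma B.3. So is $q_n(2)^4$, because $q_n(2)\le nQf^2/t_n^2\le Cn^{-1/3}$.

(ii) Truncate $f$ at $\sqrt n$. This changes $nQ(\rho_jf)$ by at most $C\sqrt n$. On $E_j$ it changes the empirical sum with probability at most $CnQ(f^2>n)$, which is small. For $\ell=1$, Proposition C.1(ii) with $k=2$ finishes the proof.

For $\ell=2$, split the truncated function into
$$f'=f1\{|f|\le n^{1/4}\},\qquad f''=f1\{n^{1/4}<|f|\le\sqrt n\}.$$
For $f'$, choose a power of two $k\in[2\log n,4\log n]$. Then $R_k(f')\le C\sqrt{n\log n}$, and Markov's inequality gives
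$$\mathbb P\big(E_j,\ |\Delta_jf'|>C\sqrt{n\log n}\big)\le e^{-k}\le n^{-2}.$$
For $f''$, we have $Q(f'')^2\le n^{-1/2}Qf^4$. Taking $k=8$ gives
$$\mathbb P\big(E_j,\ |\Delta_jf''|>\sqrt n\big)\le Cn^{-2}+CnQ\min(f^2/n,1)^4,$$
which is summable by Lemma B.3. ∎

### C.4 Inductive Step: The Good Events Are Likely

We prove the following statement for $j=0,\dots,m$.

> **Good$(j)$.** For every $\eta\in(0,1/8]$ and all sufficiently large $K$, the event $E_j\cap\{\|\theta_i\|\le\eta\text{ for all }i\le j\}$ fails with small probability.

Good$(0)$ is trivial. Assume Good$(j-1)$ and apply it with a number $\eta'\le\eta$ to be chosen. We work on the resulting event and discard finitely many further events of small probability. Write $Q_nf=n^{-1}\sum_\alpha f(x_\alpha^{j-1})$.

**Coefficients in the general case.** Each inner product needed in (1) is $Q_nf$, with $f$ of the form $h^ih^{i'}$ or $g^ih^{i'}$. Such an $f$ lies in $L^{3\ell/2}(Q)$, so Lemma C.2(i) gives $|\Delta_{j-1}f|/n\le\eta'\varepsilon$.

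Hölder's inequality with exponents $3/2$ and $3$ gives $Q(|f|(U+V))<\infty$. Consequently,
$$Q(|f|;D_{j-1}^c)\le\varepsilon\,Q\big(|f|(U+V);\,U+V>1/\varepsilon\big)=o(\varepsilon).$$
By (8),
$$|Q_nf-Qf|\le C\eta'\varepsilon.\tag{10}$$
The coefficients (1) are smooth functions of these inner products near their limits. Hence the Gram conditions of $G_j$ hold and $\|\theta_j\|\le C\eta'$.

**The coefficients $s$ and $a$ in the BP-like case.** These coefficients, and the Gram conditions, involve only $f=h^ih^{i'}$. Here $|f|\log(e+|f|)\in L^\ell(Q)$, so Lemma C.2(i) again gives $|\Delta_{j-1}f|/n\le\eta'\varepsilon$.

By (4), both $Q(|f|U)$ and $Q(|f|\log(e+V))$ are finite. The first fact gives $Q(|f|;U>1/\varepsilon)=o(\varepsilon)$. To use the second, consider separately $V\ge n^{1/4}$ and $V<n^{1/4}$. For large $n$ this shows that
$$\log n\cdot\min(\varepsilon'V,1)\le4\log(e+V).$$
The left side tends to zero pointwise. By dominated convergence,
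$$Q\big(|f|\min(\varepsilon'V,1)\big)=o(\varepsilon).$$
This bounds both the terms of (8) containing $b_i$ and the contribution of $\{V>1/\varepsilon'\}$. Thus (10) holds. The Gram conditions follow, as does $|(s_j,a_j)|\le C\eta'\varepsilon$.

**The coefficient $b$ in the BP-like case.** Since $\mathring w=0$, formula (1) expresses $b_j$ as a combination, with bounded coefficients, of averages $Q_nf$ of *odd* functions $f=g^ih^{i'}$. Under $Q$ the variable $g^i$ is Gaussian. Using (4) with a small $c$ gives
$$f^2\le C\big(\Phi(|h^{i'}|)+e^{c(g^i)^2}\big)\in L^\ell(Q).$$
Lemma C.2(ii) therefore gives $|\Delta_{j-1}f|/n\le C\varepsilon'/K$.

Let $\rho^0$ be $\rho_{j-1}$ with every $b_i$ set to zero. At each step $i$, the function $a_i\cdot\hat g$ has the same parity as $\xi^i$, and $1_i$ is even. So $\rho^0$ is even for *all* values of $(s_i,a_i)$, and $Q(\rho^0f)=0$. By the second bound in (7),
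$$|Q(\rho_{j-1}f)|\le C\eta'\varepsilon'\,Q(|f|V)\le C\eta'\varepsilon',$$
because $f,V\in L^2(Q)$. Hence $|b_j|\le C(\eta'+1/K)\varepsilon'$.

In either case, choose $\eta'$ small and then $K$ large. Outside an event of small probability, $G_j$ holds and $\|\theta_j\|\le\eta$.

**The rows stay in $D_j$.** By (5), $\xi_\alpha^j=\mu_\alpha+(1+s)z'_\alpha$, where $z'_\alpha$ is conditionally a centered Gaussian of variance at most one. Let $U',V'$ be the values of $U_j,V_j$ at $(x_\alpha^{j-1},z'_\alpha)$.

Suppose that $G_j$ holds, $U'\le1/(4\varepsilon)$ and $V'\le1/(4\varepsilon')$. Then $|\mu_\alpha|\le1$, so $1+|\xi_\alpha^j|\le2(1+|z_\alpha'|)$. It follows that $U_j(x_\alpha^j)\le4U'$ and $V_j(x_\alpha^j)\le2V'$, and hence $x_\alpha^j\in D_j$.

Both $U'$ and $V'$ increase with $|z'_\alpha|$. Proposition C.1(i) for $j-1$ and a union bound now give
$$\mathbb P(G_j\setminus E_j)\le CnQ\big(U_j>1/(4\varepsilon)\ \text{ or }\ V_j>1/(4\varepsilon')\big).$$
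This is small by (6), which proves Good$(j)$.

### C.5 Conclusion of the Proof

Fix $K$ so that $\mathbb P(E_m^c)$ is small.

**The original program.** The linear relations defining the redundant steps fail only on a $Q$-null set. By Proposition C.1(i), almost surely on $E_m$ no row lies in that set. By induction on the steps and linearity of matrix multiplication, the original and reduced programs then compute the same vectors.

**Parts (a) and (b).** Regard $\psi$ as a function of a row. On $E_m$,
$$S_n=Q(\rho_m\psi)+\Delta_m\psi/n.$$
By Lemma C.2(i) with $t_n=n$, the last term exceeds any fixed $\eta$ in absolute value only with small probability. By (8),
$$|Q(\rho_m\psi)-Q\psi|\le CQ\big(|\psi|\min(\varepsilon U+\varepsilon'V,1)\big).$$
This deterministic bound tends to zero by dominated convergence. Parts (a) and (b) follow.

**Part (c).** Take $\ell=1$, and use the scales of the general case whenever $p\ge3/2$. Put $\tau=n^{1/p-1}$.

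For $f\in L^p(Q)$, let $f_n=f1\{|f|\le n^{1/p}\}$. Then
$$nQ(f\ne f_n)\to0,\qquad Q|f-f_n|\le C\tau,\qquad R_2(f_n)\le Cn^{1/p}.$$
Proposition C.1 gives $\Delta_jf/n=O_{\mathbb P}(\tau)$.

We next bound the terms of (8). By (6), $Q(D_j^c)\le1/n$ for large $n$, so $Q(|f|;D_j^c)\le C\tau$ by Hölder's inequality. If $p\ge3/2$, then $Q(|f|(U+V))<\infty$, and the remaining terms are at most $C\max_{i\le j}|\theta_i|$.

If $p<3/2$, the program is BP-like. Then $Q(|f|U)<\infty$, $V\in L^{2p}(Q)$, and $p'=p/(p-1)>2p$. Therefore
$$Q\big(|f|\min(\varepsilon'V,1)\big)\le C\big(Q(\varepsilon'V)^{2p}\big)^{1/p'}\le C\varepsilon'^{\,2(p-1)}=o(\tau).$$
The remaining terms of (8) are thus at most $C\max_{i\le j}|(s_i,a_i)|+o(\tau)$.

In either case, the coefficients appearing in the bound are smooth functions of earlier averages of functions in $L^p(Q)$. Induction on $j$ shows that these coefficients, and the error of every such average, are $O_{\mathbb P}(\tau)$. Taking $f=\psi$ completes the proof of Theorem 6.1. ∎

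## Appendix D. Proof of Optimality

**A common input.** For an increasing sequence $t_i>1$, put
$$n_i=\lceil\Phi_*(t_i)/i^2\rceil,\qquad p_i=\frac1{4n_i^\ell},\qquad\delta_i=t_i^2/n_i.$$
For fixed $i$ and $t_i\to\infty$, we have $\delta_i\to0$ and $\delta_i\sqrt{n_i}\to\infty$. We can therefore choose the $t_i$ successively so that $n_i\ge t_i$, $n_{i+1}>2n_i$, and
$$\Psi(t_i)\le2^{-i}\Phi_*(t_i)^\ell,\qquad\sum_{i'>i}\delta_{i'}=o(\delta_i),\qquad t_{i-1}^2/\sqrt{n_i}=o(\delta_i).$$

Let $H$ equal $t_i$ with probability $p_i$, and $1$ with the remaining probability. Then $\sigma_\infty^2:=\mathbb EH^2$ and $\mathbb E\Psi(H)$ are finite. Write $H=\phi(Y)$ with $Y\sim\gamma$ and $\phi$ nondecreasing. Let $h=\phi(y)$ for a standard Gaussian vector $y$, and put $\sigma_n^2=\langle h,h\rangle$.

For $n_i\le n\le2n_i$, let $B_n$ be the event that exactly one coordinate $h_\alpha$ equals $t_i$. Then
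$$\mathbb P(B_n)\ge cn_i^{1-\ell}.$$
Until the last paragraph, probabilities are conditional on $B_n$, and estimates are uniform over this range of $n$ as $i\to\infty$.

The special coordinate contributes at least $\delta_i/2$ to $\sigma_n^2$. By Chebyshev's inequality, the others contribute at least $\mathbb E[H^2;H<t_i]-O_{\mathbb P}(t_{i-1}^2/\sqrt{n_i})$. On the other hand, $\mathbb E[H^2;H\ge t_i]\le\delta_i/4+o(\delta_i)$. So, with probability tending to one,
$$\sigma_n^2\ge\sigma_\infty^2+\delta_i/5.\tag{11}$$
Also $\sigma_n=O_{\mathbb P}(1)$, by Markov's inequality. In each case we show that $S_n\ge i/2$ with probability tending to one. Write $\kappa=\mathbb E|Y|$.

**Case 1.** The program is $g=Wh$, and $\xi=g/\sigma_\infty$. Let $\bar\gamma(a)=\gamma((a,\infty))$, and define $a_i$ by $\bar\gamma(a_i)=e^{-i}/n_i$. The function
$$\psi=\sum_ii\,n_i\,1\{\xi>a_i\}$$
has limiting expectation $\sum_iie^{-i}<\infty$. For large $i$ we have $a_i^2\ge\log n_i$ and $\delta_i\ge ci^2/\log n_i$. Since $\bar\gamma(a)e^{a^2/2}$ is decreasing, (11) gives
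$$\mathbb P(\xi_\beta>a_i\mid h)=\bar\gamma(a_i\sigma_\infty/\sigma_n)\ge\bar\gamma(a_i)e^{c\delta_ia_i^2}\ge e^{c'i^2-i}/n_i.$$
Given $h$, the coordinates are independent. With probability tending to one, at least one exceeds $a_i$, and then $S_n\ge i/2$.

**Case 2.** The program computes $g=W^\top\mathrm{sign}(Wh)$. For its last step, $\mathring w=\kappa/\sigma_\infty$ and $\xi=g-\mathring wh$. Take
$$\psi=\sum_ii\,n_i\,1\{h=t_i,\ |\xi|>i\}.\tag{12}$$
In the limit, $\xi$ is standard Gaussian and independent of $h$. Thus $\mathbb E\psi(Z)^\ell\le\sum_ii^\ell\,\mathbb P(|Y|>i)<\infty$.

At finite width, (1) and (2) give
$$g=wh+(I-\Pi)z,\qquad w=\big(\kappa+O_{\mathbb P}(n^{-1/2})\big)/\sigma_n.$$
By (11), $w\le\mathring w-c\delta_i$ with probability tending to one. At the special coordinate,
$$\xi_\alpha\le-c\delta_it_i+O_{\mathbb P}(1)\le-c'i^2+O_{\mathbb P}(1).$$
Hence $S_n\ge i/2$ with probability tending to one.

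**Case 3.** Use two matrices and no transposes:
$$y=W\mathbf 1,\qquad g'=W'\phi(y),\qquad g=W|g'|.$$
For the last step, $g=uy+\sigma z$, with
$$u=\sigma_n\big(\kappa+O_{\mathbb P}(n^{-1/2})\big),\qquad\mathring u=\kappa\sigma_\infty,\qquad\sigma=O_{\mathbb P}(1).$$
Put $\xi=(g-\mathring uy)/\mathring\sigma$, and again use (12).

Since $\phi$ is monotone and $\mathbb P(H\ge t_i)\le n_i^{-2}$, the special coordinate satisfies $y_\alpha\ge c\sqrt{\log n_i}$. Also $\delta_i\ge ci^2/\sqrt{\log n_i}$. By (11), with probability tending to one,
$$\xi_\alpha\ge c\delta_i\sqrt{\log n_i}-O_{\mathbb P}(1)\ge c'i^2-O_{\mathbb P}(1).$$
Again $S_n\ge i/2$ with probability tending to one.

**Conclusion.** In all three programs, every input other than $h$ is bounded or has a limit with Gaussian tails. The moment conditions of Theorem 6.2 therefore hold. Removing the conditioning, we have for all large $i$
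$$\mathbb P(S_n\ge i/2)\ge cn_i^{1-\ell},\qquad n_i\le n\le2n_i.$$
For $\ell=1$, this rules out tightness. For $\ell=2$, these probabilities have infinite sum, and the second Borel–Cantelli lemma gives $\limsup S_n=\infty$ almost surely. ∎
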